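\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\NP}{\ensuremath{\textrm{NP}}}
\newcommand{\prv}{\ensuremath{\mathbf{prv}}}
\newcommand{\Plan}{\textsc{Plan}}
\newcommand{\no}{\ensuremath{\bot}}
\newcommand{\both}{\ensuremath{\ast}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\AND}{\mathrm{and}}
\newcommand{\OR}{\mathrm{or}}
\newcommand{\MARK}{\mathrm{mark}}

\title{Plan existence on binary acyclic domains is polynomial or NP-hard
for every set of variable types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We classify planning domains on binary variables with acyclic causal
graph by the types of their variables. A type records, up to renaming of
values, under which values of its parents a variable may change. For every
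set of types, with static variables allowed, plan existence is polynomial
if the types are all reversible, all commutative or all conjunctive, and it
is \NP-hard otherwise. This is a counterpart for planning of Schaefer's
dichotomy for satisfiability. We also prove a dichotomy for shortest plans
in the same setting.
\end{abstract}

\section{Introduction}

A planning domain can be simple in two ways. Its variables may depend on
each other in a simple pattern, which is what the causal graph measures, or
each variable may have operators of a simple form. The first kind of
restriction does not go far by itself. On binary variables, plan existence
is PSPACE-complete for acyclic causal graphs \cite{JJL} and \NP-complete
for singly connected ones \cite{BD}. Gim\'enez \cite{Gimenez} showed that
it is \NP-complete even for polytrees, although it is polynomial for
polytrees of bounded indegree \cite{BD}. His reduction concentrates the
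difficulty in the operators of one variable, and he closed by pointing to
restrictions on the operators as a possible source of tractability.

Many such restrictions have been studied. Bylander \cite{Bylander} bounds
the number and the signs of the conditions (see \cite{Edelkamp} for recent
work), B\"ackstr\"om and Nebel \cite{BN} combine four syntactic properties,
and \cite{KD,GJ} bound the number of prevail conditions on polytrees. Each
of these works examines a chosen family of restrictions. For
satisfiability, in contrast, Schaefer's theorem \cite{Schaefer} treats all
finite sets of constraint types at once and lists the tractable ones.
Classifications of that kind exist for connectivity of solution sets
\cite{GKMP}, for fixed points and attractors of Boolean networks
\cite{Kosub,DB} and, when domain sizes are unbounded, for classes of causal
graphs \cite{CG}. We know of none for the operators of a planning domain.

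Here we give one for binary variables and acyclic causal graphs. It covers
every restriction that is placed on each non-static variable separately,
depends only on when the variable may change, and does not refer to the
names of the values. Unless $\textrm{P}=\NP$, exactly three maximal
restrictions of this kind make plan existence polynomial
(Theorem~\ref{thm:main}). The first, that every change can be undone at
once, is well known \cite{WN,JB}. The second is that the number of times a
variable can change does not depend on how the changes of its parents are
interleaved. The third is that each variable, reversible or not, is governed
by a single conjunction. To our knowledge only special cases of the last two
were known. Every restriction not contained in one of the three is
\NP-hard, already on singly connected causal graphs.

The same methods classify the problem of finding shortest plans in this
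setting, and dominance testing in acyclic binary CP-nets \cite{CP}. For
causal graphs with cycles we obtain only a partial classification.
Restrictions that tell $0$ from $1$, such as having only positive
preconditions, are outside our scope.

\section{Definitions}\label{sec:def}

We follow the notation of \cite{Gimenez}. A planning domain consists of $n$
variables with values in $\{0,1\}$, a list of operators, a total initial
state $I$ and a possibly partial goal state $G$. The operator
$\langle\prv, v\leftarrow b\rangle$ changes $v$ from $1-b$ to $b$, provided
that the partial state $\prv$ on the other variables holds. We call such a
change a \emph{flip} of $v$. A \emph{plan} is a sequence of flips that can
be applied from $I$, and it is \emph{valid} if its last state agrees with
$G$. A \emph{literal} is a condition $v=0$ or $v=1$.

The \emph{parents} of $v$ are the variables in the prevail conditions of its
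operators, and the \emph{causal graph} has an edge to $v$ from each of them.
It is \emph{singly connected} if there is at most one directed path between
any two vertices. Causal graphs are acyclic unless we say otherwise. (An
operator that changes two variables creates a cycle, so nothing is lost by
considering only unary operators.) A variable without operators is
\emph{static}.

A \emph{point} of $v$ is an assignment to its parents. The value $b$ is
\emph{allowed} at a point if the point satisfies the prevail conditions of
some operator $\langle\prv,v\leftarrow b\rangle$. The \emph{table} of $v$
gives each point one of four \emph{entries}: \no\ if no value is allowed,
$0$ or $1$ if only that value is allowed, and \both\ if both are. Two tables
have the same \emph{type} if one is obtained from the other by reordering
the parents and by exchanging the two values of some parents, or of the
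variable itself.

For a set $\Gamma$ of types, finite or not, $\Plan(\Gamma)$ is the problem
of deciding whether a valid plan exists, given a planning domain with
acyclic causal graph in which every non-static variable has its type in
$\Gamma$. The input is the list of operators, not the tables.

A \emph{square} of a table is a set of four points obtained by fixing all
parents but two. It is \emph{skew} if exactly one of its entries is \both,
or if none is \both\ and one of the entries $0$, $1$ occurs exactly once. A
type is
\begin{itemize}
\item \emph{reversible} if all its entries are \no\ or \both;
\item \emph{commutative} if it has no skew square;
\item \emph{conjunctive} if its entries other than \no\ are all equal and
occur exactly at the points that satisfy some conjunction of literals, or if
it has no such entries.
\end{itemize}
We apply these words to $\Gamma$ when they hold for all its members.
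Figure~\ref{fig:types} gives examples. Every table with one parent is
commutative, and so is every table that depends only on the parity of its
parents.

\begin{figure}[htbp]
\begin{center}
\begin{tabular}{l|cccc|l}
\hfill $yz=$ & $00$ & $10$ & $01$ & $11$ & \\ \hline
$v\leftarrow1$ if $y\wedge z$ & \no & \no & \no & $1$ & conjunctive\\
$v$ may flip if $y\wedge z$ & \no & \no & \no & \both & conjunctive, reversible\\
$v\leftarrow1$ if $y\vee z$ & \no & $1$ & $1$ & $1$ & commutative\\
$v\leftarrow y+z \bmod 2$ & $0$ & $1$ & $1$ & $0$ & commutative\\
$v\leftarrow y\wedge z$ & $0$ & $0$ & $0$ & $1$ & none of the three\\
$v\leftarrow0$ if $y$, $v\leftarrow1$ if $z$ & \no & $0$ & $1$ & \both & none of the three
\end{tabular}
\end{center}
\caption{Six tables for a variable $v$ with parents $y$ and $z$.}
\label{fig:types}
\end{figure}

\section{Main result}\label{sec:main}

We give three algorithms and then a reduction from {\sc 3-Sat}. The idea
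behind the classification is the following. On a polytree, all that a
variable passes to its children is the number of times it flips
\cite{BD,Gimenez}, because each child can have the flips of its parents
interleaved as it likes. On other graphs two children may want different
interleavings. This matters only if three things are present. A type that
is not reversible provides events that happen once. A type that is not
commutative can tell in which order two events happen. A type that is not
conjunctive offers a choice. Together they express an \NP-hard ordering
problem, and when one is missing there is an algorithm.

We begin with the standard argument for reversible variables \cite{WN,JB}.

\begin{lemma}\label{lemma:rev}
Let $S$ be a state and $R$ a set of variables. Suppose that each $v\in R$
has a point with entry \both\ that agrees with $S$ on the parents outside
$R$. Then every state that agrees with $S$ outside $R$ can be reached from
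$S$.
\end{lemma}

\begin{proof}
We show that, in any state that agrees with $S$ outside $R$, we can change
any $v\in R$ and leave the other variables as they were. Use induction in
topological order. Change those parents of $v$ that differ from the given
point, all of which lie in $R$, flip $v$, and change them back.
\end{proof}

This solves $\Plan(\Gamma)$ when $\Gamma$ is reversible. Scan the variables
in topological order, and put $v$ in $R$ if one of its operators has prevail
conditions that agree with $I$ outside $R$. No variable outside $R$ can ever
flip. By the lemma, a valid plan exists if and only if $G$ agrees with $I$
outside $R$.

We turn to commutative types. During a plan the parents of $v$ trace a
\emph{walk}: a sequence of points that starts at the point given by $I$ and
changes one parent at each step. The \emph{capacity} of the walk is $\infty$
if the walk meets an entry \both. Otherwise we write down $I(v)$ followed by
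the entries along the walk, delete every \no, and define the capacity as the
number of consecutive pairs that differ. While its parents follow the walk,
$v$ can make any number of flips up to the capacity, and no more.

\begin{lemma}\label{lemma:comm}
If the type of $v$ is commutative, the capacity of a walk depends only on
the numbers $\lambda_u$ of flips of the parents $u$. It is a nondecreasing
function $c_v(\lambda)$ of these numbers.
\end{lemma}

\begin{proof}
It suffices to exchange two consecutive steps on different parents. This
replaces three consecutive entries $a,p,c$ by $a,q,c$, where $a,p,c,q$ are
the entries around a square. If the square contains \both, it does so at
least twice. Then either $a$ or $c$ is \both, or $p=q=\both$, and both
capacities are infinite. Suppose that it does not, and that $p\neq q$. Since
neither $0$ nor $1$ occurs exactly once, each of $p,q$ is \no\ or equals $a$
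or $c$. Such a middle entry can be deleted without changing the capacity.
Finally, extending a walk does not decrease its capacity.
\end{proof}

Independence of the order of events is also the defining feature of abelian
networks \cite{BL}. Here it lets us count flips, as Brafman and Domshlak
\cite{BD} do on polytrees, on any acyclic graph and with any indegree.

\begin{prop}\label{prop:comm}
If $\Gamma$ is commutative, then $\Plan(\Gamma)$ is polynomial. When a valid
plan exists, one of length at most $2n^2$ can be found in polynomial time.
\end{prop}

\begin{proof}
Start with the empty plan and scan the variables in topological order. For
each $v$, insert into the current plan as many flips of $v$ as possible,
subject to making at most $2n$ and to ending at $G(v)$ if this is defined.
Reject if no number of flips meets these conditions. The insertions do not
affect earlier variables, so the algorithm either rejects or returns a valid
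plan.

Call a vector $\lambda$ of nonnegative integers \emph{feasible} if, for every
$v$, we have $\lambda_v\leq c_v(\lambda)$ and the parity of $\lambda_v$
agrees with the goal. Suppose that there is a valid plan. Its numbers of
flips form a feasible vector $\lambda$. We construct a feasible vector $\mu$
with all $\mu_v\leq 2n$. This is enough: by Lemma~\ref{lemma:comm} and
induction, the algorithm can then insert at least $\mu_v$ flips of each $v$,
so it does not reject.

To evaluate $c_v(\lambda)$, use the walk that makes all flips of the first
parent, then all flips of the second, and so on. The stage of a parent $u$
with $\lambda_u>0$ goes back and forth between two points. Say that $u$
\emph{drives} $v$ if their entries are $0$ and $1$, and let $\Lambda_v$ be
the sum of $\lambda_u$ over the parents that drive $v$.

In reverse topological order we define $\mu_v$, together with a request
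$r_{uv}$ to each parent $u$, where $0\leq r_{uv}\leq\lambda_u$. Let $\mu_v$
be the least number with the parity of $\lambda_v$ that is at least
$\min(\lambda_v,1)$ and at least every request $r_{vw}$ made by a child $w$.
Then
\[
\mu_v\leq\lambda_v \qquad\text{and}\qquad \mu_v\leq 2+\sum_w r_{vw}.
\]
Choose the requests of $v$ so that they add up to $\min(\mu_v,\Lambda_v)$
and are zero for the parents that do not drive $v$.

The vectors $\mu$ and $\lambda$ have the same parities and the same zeros.
So each stage visits the same points under both. If one of them has entry
\both, then $c_v(\mu)=\infty$. Otherwise, the stage of a parent that does
not drive $v$ shows at most one of the values $0,1$, and its length is
immaterial. Each step of a driving parent contributes one to the capacity.
If $\Lambda_v\leq\mu_v$, the driving parents keep all their flips, so
$c_v(\mu)=c_v(\lambda)\geq\mu_v$. If $\Lambda_v>\mu_v$, they keep at least
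$\mu_v$ flips in total. Hence $\mu$ is feasible.

Finally, number the variables topologically. For every $u$,
\[
\sum_{v\geq u}\mu_v\;\leq\;2n+\sum_{v\geq u}\sum_w r_{vw}
\;\leq\;2n+\sum_{w>u}\mu_w,
\]
and therefore $\mu_u\leq 2n$.
\end{proof}

The third algorithm allows reversible and irreversible variables to depend
on each other. With irreversible variables alone, the problem is one of
ordering uniquely determined actions, as in \cite{CMR}. The reversible
variables add choices, but these turn out to be {\sc and/or} precedence
constraints, which can be satisfied greedily \cite{MSS}.

\begin{prop}\label{prop:conj}
If $\Gamma$ is conjunctive, then $\Plan(\Gamma)$ is polynomial.
\end{prop}

\begin{proof}
Rename values so that all variables start at $0$. For a non-static $v$, let
$C_v$ be the set of literals common to the prevail conditions of all its
operators. This is the conjunction that governs $v$. Call $v$ \emph{two-way}
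if the entry on $C_v$ is \both, and \emph{one-way} if it is $1$. The
remaining variables can never flip, and we set $C_v=\emptyset$ for them.

Let $M$ be the least set that contains the variables with goal $1$, and that
contains $u$ whenever $(u=1)\in C_v$ for some $v\in M$. A valid plan flips
every variable of $M$, and it remains valid if we delete the flips of the
other variables. We reject if $M$ contains a variable that can never flip,
or a one-way variable with goal $0$. Otherwise we fix the variables outside
$M$ at $0$ and discard them.

Introduce atoms $\first(v)$ and $\last(v)$ for $v\in M$, with the following
rules.
\begin{enumerate}
\item[(1.)] Derive $\first(v)$ from the atoms $\first(u)$ for all $u$ with
$(u=1)\in C_v$ and, if $v$ is one-way, the atoms $\last(w)$ for all $w$ with
$(v=0)\in C_w$.
\item[(2.)] If $v$ is one-way, derive $\last(v)$ from $\first(v)$.
\item[(3.)] If $v$ is two-way and the goal permits $v=b$, derive $\last(v)$
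from $\first(v)$ and the atoms $\last(w)$ for all $w$ with $(v=1-b)\in C_w$.
\end{enumerate}
The derivable atoms can be computed in polynomial time. We claim that a
valid plan exists if and only if all atoms are derivable.

Given a valid plan, place $\first(v)$ and $\last(v)$ at the first and last
flips of $v$, in this order if the flips coincide. Every atom then comes
after all premises of one of its rules, where in (3.) we take for $b$ the
final value of $v$. So all atoms are derivable.

Conversely, list the atoms in an order of derivation. For a one-way variable
we put $\last(v)$ right after $\first(v)$ and treat the two as one step. Let
$b_v=1$ if $v$ is one-way, and otherwise let $b_v$ be the value used in rule
(3.). After some steps, a variable is \emph{waiting}, \emph{open} or
\emph{done} according as none, one or both of its atoms have been listed.
Open variables are two-way. We build a plan step by step, so that waiting
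variables have value $0$ and every done variable $v$ has value $b_v$.

Suppose that $v$ is open, or that $\first(v)$ is the next atom. Then every
literal $(u=a)\in C_v$ with $u$ not open holds in the current state. Indeed,
if $u$ is waiting, then $a=0$ by rule (1.) for $v$. If $u$ is done and
$a\neq b_u$, then $\last(v)$ was a premise of rule (1.) or (3.) for $u$,
which is impossible because $v$ is not done.

In particular Lemma~\ref{lemma:rev} applies to the set of open variables, so
we can give them any values we like. If the next step is that of a one-way
variable $v$, we use this to satisfy $C_v$, and we flip $v$. If it is
$\first(v)$ for a two-way variable, we do nothing. If it is $\last(v)$ for a
two-way variable, we give $v$ the value $b_v$. At the end all variables are
done and the goal holds.
\end{proof}

We now prove hardness. For four distinct elements of a linear order, write
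$N(p,q,s,e)$ for the condition
\[
p<q,\qquad s<e,\qquad\text{and}\qquad (s<p\ \text{ or }\ q<e).
\]
It says that the interval from $s$ to $e$ is not inside the interval from
$p$ to $q$. The next lemma is a variant of Papadimitriou's theorem on
acyclic polygraphs \cite{Papa}. We include a proof.

\begin{lemma}\label{lemma:order}
It is \NP-hard to decide whether a finite set has a linear order that
satisfies given conditions of the forms $u<v$ and $N(p,q,s,e)$.
\end{lemma}

\begin{proof}
Let $F$ be a 3-CNF formula. For each $j$ that is a variable of $F$ or an
occurrence of a literal in $F$, take four elements and impose
$N(p_j,q_j,s_j,e_j)$. Call $j$ \emph{left} if $s_j<p_j$ and \emph{right} if
$q_j<e_j$, so that every $j$ is left or right. Add the conditions
\begin{enumerate}
\item[(1.)] $e_x<s_o$ and $p_o<q_x$, for each positive occurrence $o$ of $x$;
\item[(2.)] $p_x<s_o$ and $p_o<s_x$, for each negative occurrence $o$ of $x$;
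\item[(3.)] $e_{o_1}<q_{o_2}$, $e_{o_2}<q_{o_3}$ and $e_{o_3}<q_{o_1}$, for
each clause with occurrences $o_1,o_2,o_3$.
\end{enumerate}

Given a suitable order, make $x$ false if it is right, and true otherwise.
By (3.), the three occurrences of a clause cannot all be right, so one of
them, say an occurrence $o$ of $x$, is left. If $o$ is positive, (1.) gives
$e_x<s_o<p_o<q_x$, so $x$ is true. If $o$ is negative, (2.) gives
$p_x<s_o<p_o<s_x$, so $x$ is not left, and hence it is false. Thus $F$ is
satisfied.

Given a satisfying assignment, list the elements in the following groups:
\begin{itemize}
\item $p_j$, for all false variables and false occurrences $j$;
\item $s_x,p_x,e_x$, for each true variable $x$;
\item $s_o,p_o,e_o$, for each true occurrence $o$;
\item $q_x$, for all variables $x$;
\item $s_x,e_x$, for each false variable $x$;
\item $s_o,q_o,e_o$, for each false occurrence $o$, going cyclically through
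each clause and starting after a true occurrence;
\item $q_o$, for all true occurrences $o$.
\end{itemize}
We have $p_j<q_j$ and $s_j<e_j$ for all $j$, every true $j$ is left, and
every false $j$ is right. Conditions (1.) hold because there $o$ and $x$
have the same truth value, and (2.) because they have opposite ones.
Conditions (3.) hold by the order inside the sixth group.
\end{proof}

Assume from here to Proposition~\ref{prop:hard} that $\Gamma$ is neither
reversible, nor commutative, nor conjunctive. We may fix any parents of a
table of $\Gamma$ by means of new static variables, and we may rename
values. So any square of such a table can serve as the table of a new
variable, with literals of our choice in the roles of its two parents.
Unless stated otherwise, a new non-static variable has initial value $0$ and
goal $1$. The goal of a static variable is its initial value.

Since $\Gamma$ is not reversible, some table has an entry $0$ or $1$. Fixing
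all its parents gives a \emph{switch}: a variable that can go from $0$ to
$1$ at any time, and can never return. For variables $u,v$ that flip exactly
once, we write $u<v$ if $u$ flips first.

A \emph{gadget} is a set of new variables, none of them a parent of an old
one. It \emph{enforces} a condition if a plan on the old variables, in which
every switch flips, satisfies the condition exactly when we can insert flips
that bring the new variables to their goals. Several gadgets together
enforce the conjunction of their conditions. A \emph{probe} for a literal
$\ell$ between switches $s$ and $e$ is a gadget that enforces that some
state of the plan satisfies $\ell$, $s=1$ and $e=0$.

We also use the chain of \cite[Lemma 3.1]{Gimenez}, in the following
instance. Let $v_1,\ldots,v_7$ start at $0$ and have goals $v_i=i\bmod 2$,
and for $i\geq2$ let $v_i$ have the two operators
$\langle\{v_{i-1}=b\},v_i\leftarrow b\rangle$. Then these goals require at
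least seven flips of $v_1$, and seven suffice.

\begin{lemma}\label{lemma:skew}
There is a gadget that enforces $u<v$ on switches. Moreover, either there
are probes for all literals, or there is a gadget that enforces $N$ on
switches.
\end{lemma}

\begin{proof}
Since $\Gamma$ is not commutative, we have a skew square $t(y,z)$. There are
three cases.

\emph{Case 1: some value is allowed at exactly one point.} Rename so that
$1$ is allowed only at $(1,1)$. Let $\AND(\ell,\ell')$ be a new variable
with this table and with the literals $\ell,\ell'$ as $y,z$. It can go from
$0$ to $1$ exactly when both hold. Then $\AND(u=1,v=0)$ enforces $u<v$, and
the two variables $r=\AND(\ell,s=1)$ and $\AND(r=1,e=0)$ form a probe.

If we are not in Case 1, then the square has exactly one entry \both, say
$t(1,1)$, and both $0$ and $1$ occur among the other three entries.

\emph{Case 2: $t(0,0)=\no$.} We may assume $t(1,0)=0$ and $t(0,1)=1$. So
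$0$ is allowed when $y$ holds and $1$ is allowed when $z$ holds. Fixing
$y=0$ and taking $\ell$ as $z$ gives a variable $\MARK(\ell)$ that flips
once, at a moment when $\ell$ holds. Let $u,v$ be variables that flip once,
from $0$ to $1$. Take a variable $r$ with table $t$, with $(v=0)$ as $y$ and
$(u=1)$ as $z$, and with initial value and goal $0$. Add $\MARK(r=1)$. Now
$r$ must rise after $u$ flips and then fall before $v$ flips, so this gadget
enforces $u<v$. A probe consists of $m=\MARK(\ell)$ and the gadgets for
$s<m$ and $m<e$.

\emph{Case 3: $t(0,0)\neq\no$.} We may assume $t(0,0)=0$ and $t(0,1)=1$.
Fixing $y=0$ gives the table of the chain variables, so we can attach a
chain to a variable in order to demand seven flips from it.

To enforce $u<v$, attach a chain to a variable with table $t$, with $(v=0)$
as $y$ and $(u=1)$ as $z$. If $u<v$, this variable meets \both\ and can flip
seven times. Otherwise it meets three entries, none of them \both, and flips
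at most three times.

Next we enforce that three switches do not flip in the order $p<b<q$. Take
two variables $r,r'$ with table $t$. The variable $r$ has $(p=0)$ as $y$ and
$(b=1)$ as $z$, initial value $1$ and goal $0$. The variable $r'$ has
$(q=1)$ as $y$ and $(r=1)$ as $z$, and carries a chain.
\begin{itemize}
\item If $p<b<q$, then $r$ meets the entries $t(1,0),0,1$ and flips at most
three times. It cannot fall after $b$ flips, so it must be $0$ from then on.
Hence $r'$ never meets \both. Its parents flip at most four times, so it
flips at most five times, and the chain fails.
\item If $b<p$, consider the moment after $b$ flips, when $r$ is at \both\
and still has value $1$. If $q=1$, then $r'$ is at \both\ too. If $q=0$,
then $r'$ can copy $r$ while $r$ flips back and forth. In both cases $r'$
flips seven times, and then $r$ falls.
\item If $p<b$ and $q<b$, consider the moment before $b$ flips, with $r$
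still at value $1$. Then $r'$ is at \both\ and flips seven times. Afterwards
$r$, whose entry is $t(0,0)=0$, falls.
\end{itemize}
To enforce $N(p,q,s,e)$, take a new switch $b$, enforce $p<q$ and $s<b<e$,
and forbid $p<b<q$. These conditions imply $N$. Conversely, if $N$ holds, we
flip $b$ right after $s$ when $s<p$, and right before $e$ otherwise.
\end{proof}

\begin{lemma}\label{lemma:choice}
If there are probes for all literals, then there is a gadget that enforces
$N$ on switches.
\end{lemma}

\begin{proof}
Take a table of $\Gamma$ that is not conjunctive. We claim that it has a
path of $k\geq1$ steps, each changing a different parent, whose entries are
\[
\alpha,\no,\ldots,\no,\beta,\qquad\text{where }\alpha,\beta\neq\no
\text{ and either }\alpha\neq\beta\text{ or }k\geq2 .
\]
Let $A$ be the set of points with entries other than \no. If there were no
such path, the entry would be constant along every shortest path between two
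points of $A$. Then $A$ would contain every point obtained by mixing the
coordinates of two of its points. So $A$ would be a product set with a
constant entry, and the table would be conjunctive.

Let $x$ be a new variable with this table. The parent changed at step $i$ of
the path is a literal of a new switch $d_i$, and the other parents are
fixed. Enforce $d_1<\cdots<d_k$. Then the entry of $x$ is $\alpha$ before
$d_1$ flips, $\beta$ after $d_k$ flips, and \no\ in between. Enforce also
$p<q$ and $s<e$, and take one more new switch $f$. Up to renaming the values
of $x$, one of the following cases applies.

\emph{Case 1: $\alpha=0$, and $\beta$ allows $1$.} Give $x$ initial value
and goal $1$. Enforce $q<d_1$, probe $x=0$ between $f$ and $p$, and probe
$x=1$ between $s$ and $e$. Since $x$ cannot rise before $d_1$ flips, the
first probe forces $x=0$ throughout the interval from $p$ to $q$. The second
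probe then gives $s<p$ or $q<e$. Conversely, suppose that $N$ holds. Flip
$f$ and lower $x$ just before $p$ flips. Flip $d_1,\ldots,d_k$ and raise $x$
just after $q$ flips. Then $x=1$ right after $s$ flips if $s<p$, and right
before $e$ flips if $q<e$. So both probes succeed.

\emph{Case 2: $\alpha=\both$ and $\beta=1$.} Give $x$ initial value and goal
$1$. Enforce $d_k<p$, probe $x=0$ between $q$ and $f$, and probe $x=1$
between $s$ and $e$. Since $x$ cannot fall after $d_k$ flips, it is again
$0$ throughout the interval from $p$ to $q$, and $N$ follows. Conversely,
lower $x$ and flip $d_1,\ldots,d_k$ just before $p$ flips, and flip $f$ and
raise $x$ just after $q$ flips. If $N$ holds, the probes succeed as before.

\emph{Case 3: $\alpha=\beta$ allows $1$, and $k\geq2$.} Enforce $d_1<p$ and
$q<d_k$. Probe $x=0$ between $s$ and $f$, and $x=1$ between $f$ and $e$.
Then $x$ must flip between $s$ and $e$, and it cannot flip between $p$ and
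$q$, so $N$ holds. Conversely, flip $d_1,\ldots,d_{k-1}$ just before $p$, and
$d_k$ just after $q$. Then insert the flips of $f$ and $x$, in this order,
right after $s$ if $s<p$, and right before $e$ otherwise.
\end{proof}

\begin{prop}\label{prop:hard}
If $\Gamma$ is neither reversible, nor commutative, nor conjunctive, then
$\Plan(\Gamma)$ is \NP-hard, even for singly connected causal graphs and
total goals.
\end{prop}

\begin{proof}
Reduce from the problem of Lemma~\ref{lemma:order}. Take a switch for each
element, and a gadget from Lemma~\ref{lemma:skew} or
Lemma~\ref{lemma:choice} for each condition. We use at most three fixed
types of $\Gamma$, so the gadgets have constant size. A valid plan exists if
and only if the switches can flip in an order that meets all conditions.
Every variable has been given a goal. Switches have only static parents,
static variables are never shared, and in each gadget the parents of a
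variable have pairwise disjoint sets of ancestors. (We count a variable
among its own ancestors. Note that no probe uses a switch $d_i$ as an
endpoint.) Hence the causal graph is singly connected.
\end{proof}

\begin{thm}\label{thm:main}
Let $\Gamma$ be any set of types. If $\Gamma$ is reversible, commutative or
conjunctive, then $\Plan(\Gamma)$ is polynomial. Otherwise it is \NP-hard,
and its restriction to singly connected causal graphs is \NP-complete, even
with total goals.
\end{thm}

\begin{proof}
The algorithms are the one after Lemma~\ref{lemma:rev} and those of
Propositions~\ref{prop:comm} and~\ref{prop:conj}. Hardness is
Proposition~\ref{prop:hard}. Plan existence on binary variables with a
singly connected causal graph is in \NP\ by \cite{BD}.
\end{proof}

Two further classifications follow with the help of one more observation.
An \emph{or-corner} of a square is a point at which some value is not
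allowed, although it is allowed at both adjacent points. After renaming, an
or-corner gives a variable $\OR(u,v)$ that cannot rise while $u=v=0$, and
can rise when exactly one of $u,v$ is $1$.

\begin{lemma}\label{lemma:square}
A table that depends on two or more parents has a skew square or a square
with an or-corner.
\end{lemma}

\begin{proof}
Take two points that differ in one parent $y$ and have different entries. If
no square depended on both its parents, then changing any other parent would
give a pair with the same two entries. Repeating this, the table would
depend on $y$ alone. So some square depends on both its parents.

Suppose that this square has no or-corner. Then the set of its points that
allow a given value is empty, a point, a side or the whole square. If one of
the two sets is a point, the square is skew. Otherwise, since the square
depends on both parents, the sets are two non-parallel sides. Their common
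point has the only entry \both, and again the square is skew.
\end{proof}

\begin{thm}\label{thm:short}
Let $\Gamma$ be any set of types. Shortest valid plans for the instances of
$\Plan(\Gamma)$ can be found in polynomial time if every type of $\Gamma$
depends on at most one parent, or if $\Gamma$ is conjunctive and has no
entry \both. Otherwise it is \NP-hard to decide whether there is a valid
plan of at most a given length.
\end{thm}

\begin{proof}
In the first case we find the relevant parent of each variable by evaluating
its table at one point and at the adjacent points, and we drop the other
parents. The causal graph becomes a forest of indegree at most one, and
optimal planning on binary polytrees of bounded indegree is polynomial
\cite{KD}. In the second case the plan of Proposition~\ref{prop:conj} flips
each variable of $M$ once and nothing else, so it is shortest.

Suppose that neither case applies. A solvable domain has a valid plan of
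length at most $2^n$, so by Theorem~\ref{thm:main} we may assume that
$\Gamma$ is reversible, commutative or conjunctive.

If some square has an or-corner, we reduce from {\sc Vertex Cover}
\cite{Karp}. For each vertex of a graph $(V,E)$ take a variable with no goal
that starts at $0$ and can rise at any time. For each edge $uv$ take
$\OR(u,v)$, with initial value $0$ and goal $1$. The vertices that flip in a
valid plan form a cover. Conversely, we can raise the vertices of a cover
one by one, raising each edge variable as soon as its first endpoint rises.
So the optimal length is $|E|$ plus the size of a minimum cover.

Otherwise Lemma~\ref{lemma:square} gives a skew square, so $\Gamma$ is
reversible or conjunctive. The entries of that square other than \no\ are
then equal, and hence there is exactly one of them. This gives the variables
$\AND(\ell,\ell')$. Also, some table has an entry \both: by assumption if
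$\Gamma$ is conjunctive, and in the skew square if it is reversible. Fixing
its parents gives a variable that can flip at any time.

We reduce from {\sc Feedback Vertex Set} \cite{Karp}. For each vertex of a
loopless digraph $(V,E)$ take such a variable, and for each edge $(u,v)$
take $\AND(u=1,v=0)$. All have initial value $0$ and goal $1$. In a valid
plan, the vertices that flip exactly once induce an acyclic subgraph, and
the others flip at least three times. Conversely, given a feedback vertex
set $X$, raise and lower each vertex of $X$ in turn, raise the other
vertices in topological order, and finally raise $X$. Every edge variable
can rise along the way. So the optimal length is $|V|+|E|+2|X|$ for a
minimum $X$.
\end{proof}

\begin{thm}\label{thm:cyclic}
Let $\Gamma$ be a set of types with no entry \both, at least one of which
depends on two or more parents. If the causal graph may have cycles, plan
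existence with types in $\Gamma$, static variables and partial goals is
polynomial when $\Gamma$ is conjunctive, and \NP-hard otherwise.
\end{thm}

\begin{proof}
Proposition~\ref{prop:conj} uses acyclicity only through
Lemma~\ref{lemma:rev}, which is not needed when there are no two-way
variables. Suppose that $\Gamma$ is not conjunctive. Having no entry \both,
it is not reversible either. By Theorem~\ref{thm:main} we may assume that it
is commutative, and then Lemma~\ref{lemma:square} gives an or-corner.

We adapt Bylander's reduction from {\sc 3-Sat} \cite{Bylander}. All
variables start at $0$. One side of the square gives a table with one parent
that has entry $1$ at one point and does not allow $1$ at the other. For
each variable $x$ of the formula, use this table for two variables
$v_x,v_{\overline{x}}$, each of which has entry $1$ when the other is $0$.
Either may rise first, and afterwards neither can flip. For each clause with
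distinct literals $a,b,c$, add $\OR(\OR(v_a,v_b),v_c)$ and give the outer
variable goal $1$. It can rise only if one of $v_a,v_b,v_c$ does. If one of
them does, we raise each of the two clause variables as soon as its first
parent rises. So a valid plan exists if and only if the formula is
satisfiable.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Each of the three families contains a type that belongs to neither of the
others: the reversible variable that may flip when $y\wedge(z\vee w)$, the
variable that copies its parent, and the first type of
Figure~\ref{fig:types}. So adding any new type to one of the families makes
plan existence \NP-hard. A single simple type can be hard as well. The last
row of the figure shows that plan existence on binary variables is
\NP-complete for singly connected causal graphs even if each value of each
variable is set by at most one operator, with at most one prevail condition.
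Singly connected graphs cannot be replaced by polytrees in
Theorem~\ref{thm:main} unless $\textrm{P}=\NP$, because a finite $\Gamma$
bounds the indegree.

A table with no entry \both\ is a conditional preference table of a binary
CP-net, with \no\ marking the unspecified rows, and a dominance query asks
for a plan between two total states \cite{CP,Gimenez}. Since
Proposition~\ref{prop:hard} uses total goals, Theorem~\ref{thm:main}
classifies dominance in acyclic binary CP-nets for every set of table types.
For completely specified tables the answer is short. Such a table is
commutative exactly when each square has an even number of ones, that is,
when it is an affine function modulo $2$. It is conjunctive only when it is
constant. Hence dominance is polynomial if all permitted tables are affine,
and \NP-hard as soon as one is not. (Here a root that starts at its
preferred value plays the part of a static variable.)

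Three questions are not settled here. The first is which of the hard sets of
types stay in \NP\ on general acyclic graphs, and which are
PSPACE-complete. The second is the classification when values may not be
renamed. It must contain further tractable cases, such as unary operators
with positive preconditions \cite{Bylander}. The third is to complete
Theorem~\ref{thm:cyclic}, where the main missing case is that of cycles of
variables whose tables have the entry \both.

\begin{thebibliography}{99}

\bibitem{BN} C.~B\"ackstr\"om and B.~Nebel. Complexity results for SAS$^+$
planning. \emph{Computational Intelligence} 11, 1995.

\bibitem{BL} B.~Bond and L.~Levine. Abelian networks I. Foundations and
examples. \emph{SIAM J. Discrete Math.} 30, 2016.

\bibitem{CP} C.~Boutilier, R.~Brafman, C.~Domshlak, H.~Hoos and D.~Poole.
CP-nets: a tool for representing and reasoning with conditional ceteris
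paribus preference statements. \emph{J. Artif. Intell. Res.} 21, 2004.

\bibitem{BD} R.~Brafman and C.~Domshlak. Structure and complexity in
planning with unary operators. \emph{J. Artif. Intell. Res.} 18, 2003.

\bibitem{Bylander} T.~Bylander. The computational complexity of
propositional STRIPS planning. \emph{Artificial Intelligence} 69, 1994.

\bibitem{CG} H.~Chen and O.~Gim\'enez. Causal graphs and structurally
restricted planning. \emph{J. Comput. Syst. Sci.} 76, 2010.

\bibitem{CMR} M.~Cooper, F.~Maris and P.~R\'egnier. Monotone temporal
planning: tractability, extensions and applications. \emph{J. Artif. Intell.
Res.} 50, 2014.

\bibitem{DB} A.~Drobyshev and G.~Bokov. A complete complexity dichotomy for
cyclic attractor detection in Boolean networks with restricted local rules.
arXiv:2606.30270, 2026.

\bibitem{Edelkamp} S.~Edelkamp, J.~Fink, P.~Gregor, A.~Jonsson and B.~Nebel.
Intermediate results on the complexity of STRIPS$_1^1$. arXiv:2602.08708,
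2026.

\bibitem{Gimenez} O.~Gim\'enez. Solving planning domains with polytree
causal graphs is NP-complete. arXiv:cs/0610095, 2006.

\bibitem{GJ} O.~Gim\'enez and A.~Jonsson. The influence of $k$-dependence on
the complexity of planning. \emph{Artificial Intelligence} 177--179, 2012.

\bibitem{GKMP} P.~Gopalan, P.~Kolaitis, E.~Maneva and C.~Papadimitriou. The
connectivity of Boolean satisfiability: computational and structural
dichotomies. \emph{SIAM J. Comput.} 38, 2009.

\bibitem{JJL} A.~Jonsson, P.~Jonsson and T.~L\"o\"ow. Limitations of acyclic
causal graphs for planning. \emph{Artificial Intelligence} 210, 2014.

\bibitem{JB} P.~Jonsson and C.~B\"ackstr\"om. Tractable plan existence does
not imply tractable plan generation. \emph{Ann. Math. Artif. Intell.} 22,
1998.

\bibitem{Karp} R.~Karp. Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations}, Plenum, 1972.

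\bibitem{KD} M.~Katz and C.~Domshlak. New islands of tractability of
cost-optimal planning. \emph{J. Artif. Intell. Res.} 32, 2008.

\bibitem{Kosub} S.~Kosub. Dichotomy results for fixed-point existence
problems for Boolean dynamical systems. \emph{Math. Comput. Sci.} 1, 2008.

\bibitem{MSS} R.~M\"ohring, M.~Skutella and F.~Stork. Scheduling with AND/OR
precedence constraints. \emph{SIAM J. Comput.} 33, 2004.

\bibitem{Papa} C.~Papadimitriou. The serializability of concurrent database
updates. \emph{J. ACM} 26, 1979.

\bibitem{Schaefer} T.~Schaefer. The complexity of satisfiability problems.
In \emph{Proc. STOC}, 1978.

\bibitem{WN} B.~Williams and P.~Nayak. A reactive planner for a model-based
executive. In \emph{Proc. IJCAI}, 1997.

\end{thebibliography}

\end{document}
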